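# On the Limits of Completing Inverse Entailment for Linear Recursion over Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furukawa and Ozaki proposed to complete inverse entailment for linear recursion by guessing the recursive calls missing from the data. They made the search finite by bounding term size and proof length. We ask whether these bounds can be removed when one linear recursive determinate clause is to cover a finite set of positive examples, and the background knowledge consists of one base fact, addition, and multiplication by constants. Entailment is then decidable in polynomial time. Nevertheless, we prove that the existence of a sound hypothesis is undecidable, over both the integers and the rationals, for a fixed arity and a fixed number of examples. In other words, no algorithm decides whether finitely many given integer points lie on the orbit of a given point under some affine map. Hence neither bound can be computed from the data without losing completeness. Over the rationals we also locate the obstruction. We give a terminating algorithm, requiring neither bound, for the hypotheses whose recurrence has no root of unity of multiplicity three or more. A single triple root at 1 already suffices for undecidability.

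## 1 Introduction

A recursive clause is hard to learn because the calls which connect an example to the base case are usually absent from the data. Muggleton's inverse entailment [16] does not supply them, and Yamamoto [19] characterized the hypotheses which it misses. Muggleton [17] recovered completeness by enlarging the bottom clause, at the price of soundness.

Furukawa and Ozaki [8] sought both properties at once. Their algorithm guesses the arguments of the missing calls, generalizes, and tests the result, in order to obtain a finite set of maximally specific hypotheses (MaxSHs). Their main case is linear recursion, and one of their examples learns the Fibonacci numbers from addition. They bound the proof length so that the tests terminate, and the term size so that the guessing terminates. The question left behind is whether the missing calls can be recovered without such bounds, at least where testing is easy.

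In this paper, we answer this question for linear recursion over addition. A hypothesis then computes an affine map $F$, and a base fact $rec(b)$ yields the atoms $rec(F^m(b))$. Testing a hypothesis is the Orbit Problem, which Kannan and Lipton [10] solved in polynomial time. Learning is the inverse problem: finitely many points of an orbit are given, and neither the map nor the numbers of iterations are known.

Our main result is that this inverse problem is undecidable (Theorem 2). For any recursively enumerable set $W$ we construct a list of integer points in which one coordinate of one point depends on a parameter $a$. If $a\in W$, the points lie on the orbit of the base point under an invertible integer matrix. If $a\notin W$, no rational affine map will do. It follows that no computable term size bound, proof bound or finite set of finite bottom clauses is complete for this language (Corollary 1).

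The construction depends on hypotheses which compute the square of their recursion depth. Over the rationals this ability, up to a periodic factor, is the only obstruction. For all other hypotheses, including the Fibonacci recursion on pairs, we give a terminating, sound and complete algorithm (Theorem 1).

Several earlier results are related. Aha et al. [1] learned restricted recursive clauses from sparse examples by analysing term structure. Cohen [6] learned closed recursive determinate clauses over finite databases. Ait El Manssour et al. showed that synthesizing a linear loop from a polynomial invariant is as hard as Hilbert's tenth problem [2], and studied which varieties are orbit closures [3]. Baier et al. [4] studied the Orbit Problem for matrices with parameters. The use of iteration counts as Diophantine unknowns appears in Bell et al. [5] and Karimov et al. [11]. In those undecidability proofs the equation is carried by given matrices or a given variety. Our input is only a finite set of points and the learner may choose any map, so the points themselves must force the required behaviour.

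## 2 Preliminaries

This section fixes the learning problem and lists the published results which we use.

**Logical setting**

Let $R$ be $\mathbb Z$ or $\mathbb Q$. Numbers are written as ground terms in binary notation. We fix a definite program which defines the relations $add(u,v,u+v)$ and $mult(c,u,cu)$ on $R$.

A **learning problem** is a finite family $e=(e_i)_{i\in I}$ of distinct points of $R^d$ with a distinguished index $\star$. The background knowledge $B$ consists of the fixed program and the base fact $rec(e_\star)$. The positive examples are the atoms $rec(e_i)$ for $i\ne\star$.

**Definition 1.** *A **hypothesis** over $R$ is a clause*
$$rec(T_1,\dots,T_d)\leftarrow rec(Y_1,\dots,Y_d),\ Lit_1,\dots,Lit_r .$$
*The $Y_j$ are distinct variables. Each $Lit_k$ is $add(U,U',Z)$ or $mult(c,U,Z)$, where $c\in R$, the inputs $U,U'$ are numbers in $R$ or earlier variables, and $Z$ is a new variable. Each $T_j$ is a number in $R$ or a variable of the body. Numbers and the $Y_j$ have depth $0$, an output is one deeper than its deepest input, and all depths are at most $d+1$.*

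This is a depth-bounded determinate moded language. Each hypothesis $H$ computes an affine map $F_H$ with coefficients in $R$, and every such map is computed by some $H$. The $rec$-atoms entailed by $B\wedge H$ are exactly $rec(F_H^m(e_\star))$ for $m\in\mathbb N$.

As in [8, Section 5], one may add $rec'(\mathbf Y)\leftarrow rec(\mathbf Y)$ to $B$ and call $rec'$ in the body. All our results therefore hold for this form of linear mutual recursion as well.

**Definition 2.** *A hypothesis $H$ is **sound** if $B\wedge H$ entails every positive example. A **schedule** of $H$ is a vector $n\in\mathbb N^I$ such that $n_\star=0$ and $F_H^{n_i}(e_\star)=e_i$ for all $i$.*

Thus $n_i$ counts the occurrences of $H$ in a proof of $rec(e_i)$. The $n_i$ are distinct because the points are. As in [8], soundness involves positive examples only. Unlike [8], we require one clause to cover all of them, since a single example is covered by a constant map.

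**Known results**

- **(K1)** Given a rational matrix $A$ and rational vectors $b,b'$, it is decidable in polynomial time whether $A^mb=b'$ for some $m\in\mathbb N$ [10]. Appending a coordinate $1$ extends this to affine maps, and so to the soundness of a given hypothesis.
- **(K2)** Every recursively enumerable $W\subseteq\mathbb N$ is the set of parameter values for which some fixed integer polynomial has an integer zero [14].
- **(K3)** If $P$ divides $g\neq0$ in $\mathbb Z[x]$, their coefficient vectors satisfy $\|P\|_1\le 2^{\deg P}\|g\|_2$ [15].
- **(K4)** A subset of $\mathbb N^I$ defined in Presburger arithmetic is effectively a finite union of linear sets $n^0+\mathbb N\pi_1+\dots+\mathbb N\pi_r$, where $n^0,\pi_j\in\mathbb N^I$ [9].
- **(K5)** A non-empty sum $\sum_j q_j(k)\theta_j^k$, with distinct $\theta_j>0$ and non-zero real polynomials $q_j$, has fewer than $\sum_j(1+\deg q_j)$ real zeros [18, Part V]. Taking the real or imaginary part extends this to complex $q_j$.
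- **(K6)** If $K\subseteq\mathbb R$ is a field and $\varepsilon\in K$ is positive and not a proper power in $K$, then $x^\lambda-\varepsilon$ is irreducible over $K$ for every $\lambda\ge1$ [12, Chapter VI, Theorem 9.1].

## 3 Recurrences of Hypotheses

In this section, we express soundness in terms of polynomials with known coefficients and unknown exponents.

For a monic $P\in\mathbb Q[x]$, let $Sol(P)$ be the space of sequences $\mathbb N\to\mathbb Q$ which satisfy the linear recurrence with characteristic polynomial $P$. These are the sequences $m\mapsto\varphi(x^m \bmod P)$, where $\varphi$ is a linear form on $\mathbb Q[x]/(P)$. Hence $\dim Sol(P)=\deg P$, and for $c\in\mathbb Q^I$,
$$\sum_i c_if(n_i)=0\ \text{ for all } f\in Sol(P)\iff P\ \Big|\ \sum_i c_ix^{n_i}. \tag{1}$$

The complex span $Sol_{\mathbb C}(P)$ has the following standard basis. A non-zero root $\alpha$ of multiplicity $\mu$ contributes $m^j\alpha^m$ for $j<\mu$. A root $0$ of multiplicity $\mu$ contributes the indicators of $m=j$ for $j<\mu$.

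We write $f|_n$ for the vector $(f(n_i))_{i\in I}$.

Given $H$, let $S_H$ be the rational span of the constant $1$ and the $d$ coordinate sequences of $m\mapsto F_H^m(e_\star)$. It is invariant under the shift. If $P$ is the minimal polynomial of the shift on $S_H$, then $S_H\subseteq Sol(P)$ and $\deg P\le\dim S_H$. Therefore $S_H=Sol(P)$.

**Definition 3.** *This polynomial $P$ is the **recurrence** of $H$. We call $H$ **quadratic** if some root of unity is a root of $P$ of multiplicity at least three.*

Equivalently, $H$ is quadratic if for some root of unity $\zeta$, the number $m^2\zeta^m$ is a fixed complex affine function of the $m$-th derived atom. Note also that if two hypotheses have the same recurrence, the orbit of each is an affine image of the orbit of the other.

Let $V(e)\subseteq\mathbb Q^I$ be the span of the constant vector $1$ and the $d$ coordinate vectors $(e_{i,j})_{i\in I}$. Its orthogonal complement consists of the affine dependencies among the points.

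**Lemma 1.** *Let $P\in\mathbb Q[x]$ be monic and let $n\in\mathbb N^I$ have $n_\star=0$. There is a sound hypothesis over $\mathbb Q$ with recurrence $P$ and schedule $n$ iff*
$$(x-1)\mid P,\qquad \deg P\le d+1,\qquad Sol(P)|_n=V(e).$$
*In this case such a hypothesis can be computed.*

**Proof** Necessity follows from $S_H=Sol(P)$.

For sufficiency, let $v_0=1$ and let $v_1,\dots,v_d$ be the coordinate vectors, numbered so that $v_0,\dots,v_{\rho-1}$ is a basis of $V(e)$. Choose a linear right inverse $\phi$ of the restriction $Sol(P)\to V(e)$ with $\phi(1)=1$. The kernel of the restriction has dimension at most $d+1-\rho$, so it is spanned by some $k_\rho,\dots,k_d$. Put $f_j=\phi(v_j)$ for $j<\rho$ and $f_j=\phi(v_j)+k_j$ for $j\ge\rho$.

Then $1,f_1,\dots,f_d$ span $Sol(P)$, and $f=(f_1,\dots,f_d)$ satisfies $f(n_i)=e_i$. Since $Sol(P)$ is shift-invariant, linear algebra gives a rational affine map $F$ with $f(m+1)=F(f(m))$ for all $m$. A hypothesis computing $F$ is as required. □

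**Lemma 2.** *Given $d$ and a non-zero integer vector $c$, one can compute a finite set containing every monic $P\in\mathbb Q[x]$ of degree at most $d+1$ which divides $\sum_i c_ix^{n_i}$ for some distinct exponents $n_i\in\mathbb N$.*

**Proof** By Gauss's lemma and (K3), the primitive integer multiple of $P$ has coefficients of absolute value at most $2^{d+1}\|c\|_2$. □

The next lemma is a version of the gap principle for sparse polynomials; see Lenstra [13]. Common factors of polynomials with fixed coefficients and varying exponents are studied by Filaseta, Granville and Schinzel [7]. We prove the form we need.

**Lemma 3.** *Let $\alpha\ne0$ be algebraic and not a root of unity, let $\mu\ge1$, and let $c\in\mathbb Z^I$. One can compute a number $G$ with the following property. Whenever $(x-\alpha)^\mu$ divides $\sum_i c_ix^{n_i}$, the set $I$ splits into blocks such that, in each block, the exponents differ by at most $G$ and the partial sum is divisible by $(x-\alpha)^\mu$.*

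**Proof** We can find an absolute value on $\mathbb Q(\alpha)$ with $|\alpha|>1$. It is non-archimedean if $\alpha$ is not an algebraic integer, and otherwise Kronecker's theorem gives an archimedean one.

Start with singleton blocks. Suppose that within each current block the exponents differ by at most a computed bound. Write the sum over a block $b$ as $x^{m_b}g_b(x)$, where $m_b$ is its least exponent. The polynomials $g_b$ belong to a computable finite set.

If all $g_b$ are divisible by $(x-\alpha)^\mu$, we stop. Otherwise let $\nu<\mu$ be their least order of vanishing at $\alpha$, and put $h_b=g_b/(x-\alpha)^\nu$. Then
$$\sum_b\alpha^{m_b}h_b(\alpha)=0 .$$
Some term is non-zero, so at least two are, and the two largest absolute values differ by a factor of at most $|I|$. The numbers $h_b(\alpha)$ lie in a computable finite set, so we obtain a computable bound on $|m_b-m_{b'}|$ for these two blocks. Merge them and repeat. There are fewer than $|I|$ merges. □

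## 4 A Complete Algorithm for Non-Quadratic Hypotheses

In this section $R=\mathbb Q$. Instead of enumerating the missing calls, the algorithm enumerates recurrences and solves for the schedule. We call it **Recurrence and Schedule Search, RSS**.

**Algorithm** *RSS*

1. Compute $\rho=\dim V(e)$ and an integer basis $\mathcal C$ of $V(e)^\perp$.
2. If $\mathcal C$ is empty, take $P=x^{|I|-1}(x-1)$ and any bijection $n:I\to\{0,\dots,|I|-1\}$ with $n_\star=0$. Output the hypothesis of Lemma 1 and stop.
3. Otherwise apply Lemma 2 to one $c\in\mathcal C$. Keep the $P$ of degree at most $d+1$ which are divisible by $x-1$ and have no root of unity of multiplicity three or more.
4. For each remaining $P$:
   - (a) Write $N_P=\{n\in\mathbb N^I : n_\star=0,\ P\mid\sum_i c_ix^{n_i}\text{ for all }c\in\mathcal C\}$ as a finite union of linear sets.
   - (b) In each linear set, try every $n=n^0+\sum_jk_j\pi_j$ with $0\le k_j<(d+1)^\rho$. If $Sol(P)|_n=V(e)$, output the hypothesis of Lemma 1.

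*Example 1.* Let the base fact be $rec(0,1)$ and the examples be $rec(1,2)$, $rec(2,3)$ and $rec(8,13)$. The affine dependencies are the multiples of $(1,-2,1,0)$. The schedule $(0,2,3,6)$ gives
$$1-2x^2+x^3=(x-1)(x^2-x-1).$$
With this polynomial as $P$, Lemma 1 yields the Fibonacci clause
$$rec(Y_2,Z)\leftarrow rec(Y_1,Y_2),\ add(Y_1,Y_2,Z).$$

**Theorem 1.** *On every learning problem over $\mathbb Q$, the algorithm RSS terminates and outputs a finite set of sound non-quadratic hypotheses. This set is non-empty whenever a sound non-quadratic hypothesis exists. If the points are affinely dependent, in particular if there are more than $d$ examples, every sound non-quadratic hypothesis has the same recurrence as one of the outputs.*

**Proof**

[Termination] Only step 4(a) needs justification. By (K4) it suffices to express the condition $(x-\alpha)^\mu\mid\sum_i c_ix^{n_i}$ in Presburger arithmetic, for each root $\alpha$ of $P$ with multiplicity $\mu$.

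- If $\alpha=0$, the condition says that $\sum_{i:n_i=j}c_i=0$ for each $j<\mu$. This is a Boolean combination of conditions $n_i=j$.
- If $\alpha$ is a root of unity, then $\mu\le2$. The condition is $\sum_ic_i\alpha^{n_i}=0$, together with $\sum_ic_in_i\alpha^{n_i}=0$ when $\mu=2$. Once the residues of the $n_i$ modulo the order of $\alpha$ are fixed, expansion in a basis of $\mathbb Q(\alpha)$ gives rational linear equations.
- Otherwise Lemma 3 applies. The divisibility of a block sum depends only on the differences of the exponents in that block. Hence the condition is a computable finite disjunction of systems of equations $n_i-n_j=\text{constant}$.

[Soundness] In step 2 we have $V(e)=\mathbb Q^I$ and $\deg P=|I|\le d+1$. The first $|I|$ terms of a sequence in $Sol(P)$ are arbitrary, so Lemma 1 applies. In step 4 its conditions are checked explicitly. In both cases the recurrence is that of a non-quadratic hypothesis.

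[Completeness] If $\mathcal C$ is empty, there is an output. Otherwise let $H$ be sound and non-quadratic, with recurrence $P$ and schedule $n$. By Lemma 1, (1) and Lemma 2, the polynomial $P$ is kept in step 3 and $n\in N_P$. Take a linear set containing $n$.

Every $n'$ in this set satisfies $Sol(P)|_{n'}\subseteq V(e)$. Equality holds iff the vectors $x^{n'_i}\bmod P$ have rank $\rho$. Choose a $\rho\times\rho$ minor of these vectors which is non-zero at $n$. It is a linear function of the tensor product of the $\rho$ vectors involved. On the linear set it therefore has the form
$$\Phi(T_1^{k_1}\cdots T_r^{k_r}w),$$
where $\Phi$ is a linear form, $w$ is a fixed vector, and the $T_j$ are linear maps on a space of dimension at most $(d+1)^\rho$. By the Cayley–Hamilton theorem, if this expression vanished whenever all $k_j<(d+1)^\rho$, it would vanish everywhere. So step 4(b) outputs a hypothesis with recurrence $P$. □

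## 5 Transformation of Diophantine Equations to Learning Problems

We now show that the restriction in Theorem 1 cannot be dropped.

**Theorem 2.** *For every recursively enumerable $W\subseteq\mathbb N$ there are $d$, a finite set $I$, and learning problems $e(a)\in(\mathbb Z^d)^I$ for $a\in\mathbb N$, with the following properties.*

1. *One coordinate of one example is an affine function of $a$. Everything else is independent of $a$.*
2. *If $a\in W$, there is $A\in GL_d(\mathbb Z)$ such that every point of $e(a)$ belongs to $\{A^me_\star:m\in\mathbb N\}$. The only multiple root of the corresponding recurrence is $1$, with multiplicity three.*
3. *If $a\notin W$, then $e(a)$ has no sound hypothesis over $\mathbb Q$.*

The idea is as follows. If $(x-1)^3$ divides the recurrence, each affine dependency $c$ imposes the equations $\sum c_in_i=\sum c_in_i^2=0$ on the schedule. Section 5.1 expresses Diophantine equations through such sums. Section 5.2 uses periodic sequences to remove all the dependencies except the intended ones, so that the points can be written down without knowing a solution. Section 5.3 adds exponential sequences, which force every sound hypothesis to use the intended unit of time.

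Throughout, a *fresh* prime is an odd prime which has not been used before.

### 5.1 From equations to gadgets

**Definition 4.** *A **gadget** is a list of rational numbers $u_1^+,u_1^-,\dots,u_l^+,u_l^-$, called **ports**. Each port is either labelled by a variable or unlabelled. For an assignment $X$, let $X(u)$ be the value of the label of $u$, or $0$ if $u$ is unlabelled. The assignment **satisfies** the gadget if, for $k=1,2$,*
$$\sum_j\Big((u_j^++X(u_j^+))^k-(u_j^-+X(u_j^-))^k\Big)=\sum_j\Big((u_j^+)^k-(u_j^-)^k\Big). \tag{2}$$

By (K2) there is a finite system of homogeneous integer linear equations and product equations $Z=XX'$ which has an integer solution with $X_{in}=a$ and $X_{one}=1$ iff $a\in W$. We transform it in four steps.

1. For each variable $X$, add a new variable and an equation making it equal to $X\cdot X$.

2. For each product $Z=XX'$, take fresh primes $p,q$ and new variables $Y_1,\dots,Y_4$. Replace the product by the linear equations
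$$Y_1=pqZ+X-(p-1)X',\quad Y_2=Y_1+qX,\quad Y_3=Y_1+pX',\quad Y_4=Y_1+qX+pX'$$
and the gadget
$$u_1^-=\tfrac1p+\tfrac1q,\qquad u_1^+=\tfrac2p+\tfrac1q,\qquad u_2^+=\tfrac1p+\tfrac2q+1,\qquad u_2^-=\tfrac2p+\tfrac2q,$$
whose ports are labelled $Y_1,Y_2,Y_3,Y_4$ in the order shown.

3. For each variable $X$, add a variable $\bar X$ and the equation $X+\bar X=0$. Use the new variables to make every non-zero coefficient positive. Every variable now occurs in a linear equation.

4. Replace each non-trivial linear equation $\sum_{j=1}^{l-1}\kappa_jX_j=0$, where all $\kappa_j>0$, by the following **linear gadget**. Put $\kappa_l=-\sum_{j<l}\kappa_j$ and $s_j=1+\kappa_1+\dots+\kappa_j$, so that $s_0=s_l=1$. Take fresh primes $p,q>s_{l-1}$ and let
$$u_j^+=\frac{s_j}p+\frac jq,\qquad u_j^-=\frac{s_{j-1}}p+\frac jq\qquad(1\le j\le l).$$
For $j<l$ both $u_j^\pm$ are labelled $X_j$. The ports $u_l^\pm$ are unlabelled.

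**Lemma 4.** *If $a\in W$, some integer assignment with $X_{in}=a$ and $X_{one}=1$ satisfies all the gadgets. Conversely, if a rational assignment with squarefree denominators, $X_{in}=a$ and $X_{one}=1$ satisfies all the gadgets, then $a\in W$.*

**Proof** For a linear gadget, (2) always holds for $k=1$. For $k=2$ its two sides differ by $\frac2p\sum_{j<l}\kappa_jX_j$. So the gadget expresses its equation.

Consider a gadget of step 2 and assume its four linear equations. Then (2) holds for $k=1$, and for $k=2$ its two sides differ by
$$(Y_2^2+Y_3^2-Y_1^2-Y_4^2)+2\big(Y_1-X+(p-1)X'\big)=2pq(Z-XX').$$
So the gadget expresses its product.

An integer solution of the original system thus extends to an integer assignment satisfying all the gadgets. Conversely, by step 1 the square of each original variable has a squarefree denominator, so each original variable is an integer. □

### 5.2 From gadgets to a pattern of times

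For each variable $v$, let $h_v,\beta_v,\gamma_v$ be the reciprocals of three fresh primes. Take two more fresh primes $p_0,p_1$. Let $M$ be the product of all the primes chosen. It is odd and squarefree. An integer $L\ge13$ will be fixed in Section 5.3.

Let $J\subset\frac1M\mathbb Z$ consist of the following numbers:

- all the ports, the **start** $1/p_0$, the **anchor** $1/M$, and the **track** $0,1,\dots,L$;
- for each variable $v$, the elements of its **cluster**
$$C_v=\{h_v,\ h_v+\beta_v,\ h_v+\gamma_v,\ h_v+\beta_v+\gamma_v\}\cup\{u,\ u+\beta_v,\ u+\gamma_v: u\text{ is labelled }v\};$$
- for each **pin** $(\sigma,z)$, its **partner** $\sigma+1$. The pins are $(1/M,0)$, $(h_{one},1)$, $(h_{in},a)$, and $(u,0)$ for each unlabelled port $u$.

The set $J$ does not depend on $a$. Apart from the partners and $1,\dots,L$, its elements are pairwise incongruent modulo $\mathbb Z$. This follows from the freshness of the primes and, within a gadget, from the displayed numerators. Hence each class of $J$ modulo $\mathbb Z$ has the form $\{\sigma,\sigma+1,\dots,\sigma+r\}$. We call it a **run**.

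For a prime $p\mid M$, two elements of $J$ are **$p$-equivalent** if $p$ does not divide the denominator of their difference. Let $U_{\mathbb Z}\subseteq\mathbb Z^J$ be the group generated by the indicators of all $p$-equivalence classes, for all $p\mid M$. It contains the constant vector $1$. Let $U$ be its rational span.

We write $[\sigma]$ for the unit vector at $\sigma$.

**Definition 5.** *The **basic vectors** in $\mathbb Z^J$ are:*

1. *the **steps** $[\sigma+1]-[\sigma]$, where $\sigma,\sigma+1\in J$;*
2. *the **rectangles** $[h_v]-[h_v+y]-[h_v+y']+[h_v+y+y']$, where $(y,y')$ is $(\beta_v,\gamma_v)$, or is $(u-h_v,\beta_v)$ or $(u-h_v,\gamma_v)$ for a port $u$ labelled $v$;*
3. *the **gadget vectors** $\sum_j([u_j^+]-[u_j^-])$.*

**Lemma 5.** *The basic vectors span $U^\perp$.*

**Proof** A vector lies in $U^\perp$ iff its entries sum to zero on every equivalence class. This is clear for steps. For a rectangle, no prime divides the denominators of both $y$ and $y'$, so the four terms cancel in pairs. In a gadget with primes $p,q$, the port $u_j^+$ is $p$-equivalent to $u_{j+1}^-$, with indices read cyclically. For every other prime it is equivalent to $u_j^-$. So gadget vectors lie in $U^\perp$ too.

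Conversely, let $c\in U^\perp$. Subtract multiples of steps to make $c$ vanish on the partners and on $1,\dots,L$. Each last corner $h_v+y+y'$ belongs to only one rectangle. Subtract multiples of rectangles to make $c$ vanish at these corners.

Among the remaining elements, only the anchor has $p_1$ in its denominator. It is alone in its $p_1$-class, so $c$ vanishes there and we discard it. In the same way we discard the start, all $h_v+\beta_v$ and $h_v+\gamma_v$, and then all $h_v$. Each of these is, at its turn, the only remaining element with a certain prime in its denominator.

Only the ports and $0$ remain. Among these elements, the ports of a gadget with primes $p,q$ form the $q$-classes $\{u_j^+,u_j^-\}$ and the $p$-classes $\{u_j^+,u_{j+1}^-\}$. Hence on this gadget $c$ is a multiple of the gadget vector. After we subtract these multiples, $c$ is supported on $0$. It is orthogonal to $1$, so it vanishes. □

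Define $g_0,g_1,g_2\in\mathbb Q^J$ by $g_0(\sigma)=1$, $g_1(\sigma)=\sigma$ and
$$g_2=g_1^2+\sum_{\text{pins }(\sigma,z)}2z\,[\sigma+1].$$
Products of vectors are taken pointwise, and $c\cdot g$ denotes $\sum_\sigma c(\sigma)g(\sigma)$. Only one entry of $g_2$ depends on $a$. Note that no partner occurs in a rectangle or a gadget vector.

**Lemma 6.** *If $a\in W$, there is $\tau\in\mathbb Q^J$ such that $\tau-g_1$ is integral and constant on each run, the vectors $\tau-g_1$ and $\tau^2-g_2$ belong to $U$, and $\tau$ takes its least value at the start.*

**Proof** Take the integer assignment $X$ of Lemma 4. Let $\tau-g_1$ equal $X_v$ on $C_v$, and also on the partner of $h_v$ if there is one. Let it be a sufficiently negative integer at the start, and $0$ elsewhere.

By Lemma 5 it suffices to check that $c\cdot\tau^j=c\cdot g_j$ for $j=1,2$ and every basic vector $c$. On the track, $\tau^j=g_j$. For the step of a pin $(\sigma,z)$ we have $\tau(\sigma)=\sigma+z$, so both sides are $1$ for $j=1$ and $2\sigma+2z+1$ for $j=2$. For a rectangle, both sides are $0$ for $j=1$ and $2yy'$ for $j=2$. For a gadget vector, the equalities are (2). □

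An arbitrary hypothesis might have its triple root at a root of unity other than $1$. The converse of Lemma 6 must allow for this.

**Lemma 7.** *Let $\tau:J\to\mathbb Q$ be injective and let $\omega$ map $J$ to roots of unity. Suppose that*
$$c\cdot(\omega\tau^j)=c\cdot g_j\qquad\text{for } j=0,1,2\text{ and every basic vector }c. \tag{3}$$
*Then $\tau(1/M)\in1/M+\mathbb Z$. If moreover $M\tau$ is integral and every $\omega(\sigma)$ has odd order, then $a\in W$.*

**Proof**

[Pins] For a pin $(\sigma,z)$, equation (3) gives $\omega(\sigma+1)=\omega(\sigma)$ and then
$$\omega(\sigma)\big(\tau(\sigma+1)-\tau(\sigma)\big)=1,\qquad \tau(\sigma+1)+\tau(\sigma)=2\sigma+2z+1.$$
Thus $\omega(\sigma)$ is rational. Either $\omega(\sigma)=1$ and $\tau(\sigma)=\sigma+z$, or $\omega(\sigma)=-1$ and $\tau(\sigma)=\sigma+z+1$. Applied to the anchor, this proves the first claim. From now on we assume the additional conditions, so the first alternative holds for every pin.

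[Rectangles] Number the corners of a rectangle $1,\dots,4$ in the order of Definition 5. We have $\omega_1+\omega_4=\omega_2+\omega_3$. This sum is non-zero because the orders are odd. An unordered pair of complex numbers of modulus one is determined by its sum when the sum is non-zero. After exchanging corners $2$ and $3$ if necessary, we therefore have $\omega_1=\omega_2$ and $\omega_3=\omega_4$.

The equation for $j=1$ is now $\omega_1(\tau_1-\tau_2)+\omega_4(\tau_4-\tau_3)=0$. Since $\tau$ is injective, $\omega_1/\omega_4$ is rational. It has odd order, so it is $1$. Hence $\tau_4=\tau_2+\tau_3-\tau_1$, and the equation for $j=2$ becomes
$$\omega_1(\tau_2-\tau_1)(\tau_3-\tau_1)=yy'\ne0.$$
So $\omega_1$ is rational, and it too is $1$. It follows that $\omega=1$ on every cluster.

[Clusters] Fix $v$, and consider the ratios $(\tau(h_v+y)-\tau(h_v))/y$ for $y=\beta_v,\gamma_v,u-h_v$, where $u$ is labelled $v$. At least one such port $u$ exists. By the last equation, the product of any two of the three ratios is $1$. Hence they share a value $\eta_v\in\{1,-1\}$, which does not depend on $u$. Putting $X_v=\tau(h_v)-h_v$, we obtain
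$$\tau(u)=h_v+X_v+\eta_v(u-h_v)\qquad\text{for every port }u\text{ labelled }v.$$

[Gadgets] Unlabelled ports are pins, so they have $\omega(u)=1$ and $\tau(u)=u$. For a linear gadget, equation (3) with exponent $1$ thus reads $\sum_{j<l}\eta_{X_j}\kappa_j+\kappa_l=0$. Since $\kappa_j>0$ for $j<l$, all these signs are $1$. Every variable occurs in a linear gadget, so $\tau(u)=u+X(u)$ for every port.

Now (3) says that $X$ satisfies all the gadgets. The pins give $X_{one}=1$ and $X_{in}=a$, and all denominators divide the squarefree number $M$. Lemma 4 gives $a\in W$. □

### 5.3 From the pattern to examples

Put
$$d=2M+3+\sum_{p\mid M}(p-1).$$
Since $\sum_{p\mid M}(p-1)\le M-1$ and $M>3$, we have $d+1<4M$.

Let $N$ be the largest $\ell_1$-norm of a basic vector. It does not depend on $L$. Choose an integer $t>4N+1$ such that the larger root $\varepsilon$ of $x^2-tx+1$ is not a proper power in the real quadratic field $\mathbb Q(\varepsilon)$. Then $\varepsilon>4N$ and $\varepsilon+\varepsilon^{-1}=t$.

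Such a $t$ exists. Indeed, suppose that $t\le t_0$ and $\varepsilon=\eta^j$ with $j\ge2$ and $\eta>1$. Then $\eta$ is a quadratic unit between $(1+\sqrt5)/2$ and $\sqrt{t_0}$, and it is determined by its trace and its norm $\pm1$. There are $O(\sqrt{t_0})$ choices for $\eta$ and $O(\log t_0)$ choices for $j$, so most $t\le t_0$ qualify when $t_0$ is large.

Let $T$ be the complex span of the functions $1,k,k^2,\varepsilon^k,\varepsilon^{-k}$. The following lemma fixes $L$.

**Lemma 8.** *There is $L\ge13$, depending only on $d$ and $t$, with the following property. Let $P\in\mathbb Q[x]$ be monic of degree at most $d+1$, and let $n_{-1},\dots,n_{L+1}\in\mathbb N$ be distinct. Suppose that $Sol_{\mathbb C}(P)|_n$ equals the restriction of $T$ to $\{-1,\dots,L+1\}$. Then there is an integer $\lambda\ne0$ such that:*

1. *$n_k=n_0+\lambda k$ for all $k$;*
2. *$P$ has a root $\alpha$ with $\alpha^\lambda\in\{\varepsilon,\varepsilon^{-1}\}$;*
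3. *$P$ has a root $\zeta$ of multiplicity at least three with $\zeta^\lambda=1$.*

**Proof** The polynomial $(x-1)^3(x^2-tx+1)=\sum_{j=0}^5r_jx^j$ annihilates $T$. By (1), $P$ divides $\sum_jr_jx^{n_{k+j}}$ for each of the $L-2$ values $k=-1,\dots,L-4$. By Lemma 2, $P$ belongs to a finite set which does not depend on $L$.

Consequently there is a finite set $\Xi$, also independent of $L$, with this property: for each non-zero root $\alpha$ of $P$ and each such $k$, there are $0\le j<j'\le5$ with
$$\alpha^{n_{k+j'}-n_{k+j}}\in\Xi .$$
For roots of unity this is immediate. For the other roots it follows from Lemma 3, because the block containing the term with coefficient $r_5=1$ cannot be a singleton.

Choose $L\ge13$ with $L-2>60|\Xi|$. There are $15$ pairs $j<j'$, so for each $\alpha$ five values of $k$ share the same pair and the same $\xi\in\Xi$. Let $f\in T$ satisfy $f(k)=\alpha^{n_k}$. The function $f(k+j')-\xi f(k+j)$ belongs to $T$ and has five zeros. By (K5) it vanishes identically. So $f$ is an eigenvector of translation by $j'-j$ on $T$, and hence a multiple of $1$, $\varepsilon^k$ or $\varepsilon^{-k}$. Call $\alpha$ *flat* in the first case and *steep* in the other two.

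A root $0$ contributes nothing to $Sol_{\mathbb C}(P)|_n$. Its basis sequences have at most one non-zero value, so their restrictions vanish by (K5).

Suppose that all non-zero roots are flat. Then $Sol_{\mathbb C}(P)|_n$ is spanned by the vectors $(n_k^j)_k$ for $j<\mu$, where $\mu$ is their largest multiplicity. This space has dimension five, so $\mu\ge5$. Hence $n_k=f(k)$ for some $f\in T$, and $f^2$ and $f^3$ agree with members of $T$ at all $L+3$ arguments. The difference between $f^2$ and a member of $T$ lies in the span of the thirteen functions
$$\varepsilon^{\pm2k},\qquad k^j\varepsilon^{\pm k}\ (j\le2),\qquad k^j\ (j\le4).$$
By (K5), $f^2\in T$. Comparing the coefficients of $\varepsilon^{\pm2k}$ and $k^4$ shows that $f$ is a polynomial of degree at most one. It is not constant, so $f^3$ is a cubic. This contradicts (K5).

Thus some root $\alpha$ is steep, and $\alpha^{n_{k+1}-n_k}=\varepsilon^{\pm1}$ with a fixed sign. Taking absolute values shows that $n_{k+1}-n_k$ is a constant $\lambda$. This proves 1 and 2.

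Every steep root is simple, because by (K5) $k\varepsilon^{\pm k}$ does not agree with a member of $T$ at $L+3$ arguments. Steep roots therefore account for at most two of the five dimensions. So some flat root $\zeta$ has multiplicity at least three, and flatness gives $\zeta^\lambda=1$. □

We can now define the points. Let $I=J+\{-1,0,1\}$, so that each run is extended by one element at either end. Let $\star=1/p_0-1$. For a function $f$ on $I$, define the function $\Delta f$ on $J$ by
$$(\Delta f)(\sigma)=f(\sigma+1)-tf(\sigma)+f(\sigma-1).$$
The map $\Delta:\mathbb Z^I\to\mathbb Z^J$ is onto, and two consecutive values on each extended run may be prescribed freely.

Let $D$ be the index of $U_{\mathbb Z}$ in $U\cap\mathbb Z^J$. Put
$$\Lambda'=U_{\mathbb Z}+\mathbb Z\,DMg_1,\qquad \Lambda=\Lambda'+\mathbb Z\,DM^2g_2,\qquad V_{\mathbb Z}=\{f\in\mathbb Z^I:\Delta f\in\Lambda\}.$$
Choose $v\in\mathbb Z^I$ such that $\Delta v$ is the value of $DM^2g_2$ for $a=0$, and let
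$$v_1=v+2DM^2a\,[h_{in}+2].$$
Since $\Delta[h_{in}+2]=[h_{in}+1]$, we have $\Delta v_1=DM^2g_2$ for every $a$.

Let $v_2,\dots,v_\rho$ be a basis of $\{f\in\mathbb Z^I:\Delta f\in\Lambda'\}$, chosen independently of $a$. On the track $g_2(k)=k^2$, whereas the members of $\Lambda'$ are affine in $k$. Hence $v_1,\dots,v_\rho$ is a basis of $V_{\mathbb Z}$. There are at most $M$ runs, and $\Lambda$ has rank at most $3+\sum_{p\mid M}(p-1)$, so $\rho\le d$. We define $e(a)$ by
$$e_i=\big(v_1(i),\dots,v_\rho(i),0,\dots,0\big)\in\mathbb Z^d\qquad(i\in I).$$

Since $\Delta1=(2-t)1\in\Lambda$, we have
$$V(e(a))=\{f\in\mathbb Q^I:\Delta f\in U+\mathbb Qg_1+\mathbb Qg_2\}. \tag{4}$$
For each extended run, the complex span of this space contains the function which equals $\varepsilon^\sigma$ on that run and $0$ elsewhere. These functions separate the elements of $I$, so the points are distinct.

### 5.4 Correctness of the transformation

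**Proof of Theorem 2**

Property 1 holds by construction.

[Property 2] Let $a\in W$ and take $\tau$ from Lemma 6. Extend it to $I$ by $\tau(\sigma\pm1)=\tau(\sigma)\pm1$, and put $m_i=M\tau(i)\in\mathbb Z$. Then $m_\star$ is the least of the $m_i$. Different runs occupy different residue classes modulo $M$. Also $m_\sigma\equiv m_{\sigma'}\pmod p$ iff $\sigma$ and $\sigma'$ are $p$-equivalent.

Let $S_0$ be the group of sequences $\mathbb Z\to\mathbb Z$ generated by $Dm$, $Dm^2$, and the indicators of the residue classes modulo each prime $p\mid M$. It is invariant under shifts in both directions and has rank $3+\sum_{p\mid M}(p-1)$.

The restriction of $S_0$ to $(m_\sigma)_{\sigma\in J}$ is
$$U_{\mathbb Z}+\mathbb Z\,DM\tau+\mathbb Z\,DM^2\tau^2 .$$
The vectors $M(\tau-g_1)$ and $M^2(\tau^2-g_2)$ lie in $U\cap\mathbb Z^J$, so their multiples by $D$ lie in $U_{\mathbb Z}$. The restriction is therefore exactly $\Lambda$.

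Let $S$ be the group of all $f:\mathbb Z\to\mathbb Z$ for which the sequence $f(m+M)-tf(m)+f(m-M)$ belongs to $S_0$. Given any member of $S_0$, such an $f$ is obtained uniquely by prescribing two consecutive values in each residue class modulo $M$. This has two consequences. First, $S$ is free of rank $2M+\operatorname{rank}S_0=d$. Second, restriction to $(m_i)_{i\in I}$ maps $S$ onto $V_{\mathbb Z}$.

Lift $v_1,\dots,v_\rho$ to $S$ and append a basis of the kernel of the restriction. We obtain a basis $f=(f_1,\dots,f_d)$ of $S$ with $f(m_i)=e_i$. The shift is an automorphism of $S$, so $f(m+1)=Af(m)$ for some $A\in GL_d(\mathbb Z)$. Hence $e_i=A^{m_i-m_\star}e_\star$ for all $i$.

The polynomial
$$(x^{2M}-tx^M+1)\,(x-1)^3\prod_{p\mid M}\frac{x^p-1}{x-1}$$
annihilates $S$ and has degree $d$. Since $1\in S$, it is the recurrence. Its only multiple root is the triple root $1$.

[Property 3] Suppose that $e(a)$ has a sound hypothesis over $\mathbb Q$, with recurrence $P$ and schedule $n$. We show that $a\in W$.

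By Lemma 1, $Sol(P)|_n$ is the space (4). The members of $U$ are constant on the track. Hence the complex span of (4), restricted to $\{-1,\dots,L+1\}$, consists of all $f$ for which $\Delta f$ is a polynomial of degree at most two. This is the restriction of $T$. Lemma 8 supplies $\lambda$, $\alpha$ and $\zeta$. By (K6), $\alpha$ has degree $|\lambda|$ over $\mathbb Q(\varepsilon)$. Therefore
$$2|\lambda|\le\deg P\le d+1<4M. \tag{5}$$

For a sequence $f$, write $\hat f=\Delta(f|_n)$. Suppose that $f\in Sol_{\mathbb C}(P)$ and that $\hat f(k)=q_0+q_1k+q_2k^2$ on the track. By (4), $\hat f-\sum_jq_jg_j$ lies in the complex span of $U$. Thus
$$c\cdot\hat f=\sum_{j=0}^2q_j\,(c\cdot g_j)\qquad\text{for every basic vector }c. \tag{6}$$

We first apply (6) to $f(m)=\alpha^m$. Since $\alpha^\lambda+\alpha^{-\lambda}=t$, the function $\hat f$ vanishes on the track. So for each basic vector $c$, the number $\alpha$ is a root of the Laurent polynomial
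$$G_c(x)=\sum_{\sigma\in J}c(\sigma)\big(x^{n_{\sigma+1}}+x^{n_{\sigma-1}}-x^{n_\sigma+\lambda}-x^{n_\sigma-\lambda}\big).$$
Write $G_c(x)=\sum_{0\le r<|\lambda|}x^rG_{c,r}(x^{|\lambda|})$. The powers $\alpha^r$ for $0\le r<|\lambda|$ are linearly independent over $\mathbb Q(\varepsilon)$, so each $G_{c,r}$ vanishes at $\varepsilon$ or $\varepsilon^{-1}$.

The coefficients of $G_{c,r}$ are integers whose absolute values sum to at most $4N<\varepsilon$. If $G_{c,r}$ were non-zero, its extreme term at this argument would exceed all the others together. Hence $G_c=0$ identically. It follows that for every $f:\mathbb Z\to\mathbb C$,
$$c\cdot\hat f=\sum_{\sigma\in J}c(\sigma)\,(\Delta_\lambda f)(n_\sigma), \tag{7}$$
where $(\Delta_\lambda f)(m)=f(m+\lambda)-tf(m)+f(m-\lambda)$.

Next consider the sequences $\zeta^mq(m)$ with $\deg q\le2$. Their restrictions to $\mathbb N$ belong to $Sol_{\mathbb C}(P)$. Since $\zeta^\lambda=1$, the operator $\Delta_\lambda$ acts on them by a triangular matrix with diagonal entries $2-t\ne0$. So for each $j=0,1,2$, one of these sequences $f$ satisfies
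$$(\Delta_\lambda f)(m)=\zeta^{m-n_0}\Big(\frac{m-n_0}{\lambda}\Big)^j .$$
Here $n_0$ is the entry of the schedule at the track element $0$. For this $f$ we have $\hat f(k)=k^j$ on the track. Put
$$\tau(\sigma)=\frac{n_\sigma-n_0}{\lambda},\qquad\omega(\sigma)=\zeta^{n_\sigma-n_0}.$$
Then $\tau$ is injective, and (6) and (7) together give (3).

By Lemma 7, $\tau(1/M)\in1/M+\mathbb Z$. Since $\lambda\tau$ is integral, $M$ divides $\lambda$, and (5) forces $\lambda=\pm M$. Hence $M\tau$ is integral. Moreover $\zeta^M=1$, so every $\omega(\sigma)$ has odd order. The second part of Lemma 7 gives $a\in W$. □

We finally return to the bounds used in inverse entailment.

**Corollary 1.** *Let $R$ be $\mathbb Z$ or $\mathbb Q$. For some fixed arity and fixed number of examples, the following hold for the hypotheses of Definition 1.*

1. *The existence of a sound hypothesis is $\Sigma^0_1$-complete.*
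2. *There is no computable bound, depending on the problem, such that every solvable problem has a sound hypothesis whose term sizes are within the bound.*
3. *There is no such bound on the number of occurrences of the hypothesis in the proofs of the examples.*
4. *No terminating algorithm produces a finite set of finite clauses such that, whenever the problem is solvable, some sound hypothesis subsumes one of them. This holds even if the clauses produced may be unsound.*

**Proof** Apply Theorem 2 to a $\Sigma^0_1$-complete set $W$. For either choice of $R$, the problem $e(a)$ is solvable iff $a\in W$. Solvability is recursively enumerable by (K1). This proves 1.

A term size bound leaves finitely many numbers which can occur in a hypothesis. Since the depth is bounded, these yield a computable finite set of affine maps. Testing each of them by (K1) would decide $W$. This proves 2.

A bound on occurrences leaves finitely many schedules. The points of $e(a)$ are affinely dependent, since the restriction of $V(e(a))$ to the extended track has dimension five. So Lemma 2 leaves finitely many recurrences. Testing each pair by Lemma 1 would decide $W$. This proves 3.

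If $H$ subsumes a clause, every number in $H$ occurs in that clause. An algorithm as in 4 would thus give a bound as in 2. □

## 6 Conclusion

We have studied whether the missing calls of a linear recursion over addition can be reconstructed from positive examples. Over the rationals they can, with no bound on terms or proofs, for all non-quadratic hypotheses. Once the recurrence may contain $(x-1)^3$, the problem is undecidable over both the integers and the rationals, although each hypothesis can be tested in polynomial time.

Bounds such as those of Furukawa and Ozaki are therefore a real restriction of the hypothesis language, even where entailment is easy. Whatever computable rule selects them, there are example sets which have a sound hypothesis but none within the bounds.

Several questions remain. The arity and the number of examples in our construction are very large, and we do not know the least arity for which the problem is undecidable. We have not analysed the complexity of *RSS*, nor extended it to integer coefficients or to negative examples. Finally, our reduction allows negative arguments, so it does not settle the variant in which every call must stay within the natural numbers.
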